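\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbb W}
\newcommand{\Sp}{\mathbb S}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\vv}{\varepsilon}

\title{\bf A Short Proof of the Dimension-free Rates in Sliced Wasserstein Distance for Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
F.-Y. Wang recently proved that the empirical measures of an ergodic Markov process on a Banach space converge in sliced Wasserstein distance at a dimension-free rate. We give a short, self-contained proof of these estimates, with the same assumptions and constants. The sharp quadratic estimate was originally deduced from Ledoux's comparison of $\W_2$ with a negative Sobolev norm. We obtain it by integrating one pointwise inequality, which says only that the quantile map is increasing. No theorem of optimal transport is used, and continuous and discrete time are treated together. The proof also shows that one of the assumptions is automatic, and it saves a logarithm for Gaussian invariant measures.
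\end{abstract}

\section{Introduction}

Empirical measures converge slowly in Wasserstein distance when the dimension is large. This is known for independent samples \cite{FG} and for diffusion processes \cite{WZ}. The sliced Wasserstein (SW) distance of \cite{Ra} avoids the problem by comparing one-dimensional projections only. We first recall this distance and the rates known for Markov processes, and then describe the idea of our proof.

For $p\ge1$ and probability measures $m,\eta$ on $\R$, let $\W_p(\eta,m)^p$ be the infimum of $\int|x-y|^p\,\Pi(\dd x,\dd y)$ over all couplings $\Pi$ of $m$ and $\eta$. Let $\B$ be a Banach space, $\Sp$ the unit sphere of $\B^*$, and $\lambda$ a probability measure on $\Sp$. Writing $\mu^\theta:=\mu\circ\theta^{-1}$, the SW distance between probability measures on $\B$ is
$$\W_{p,\lambda}(\nu,\mu):=\Big(\int_\Sp\W_p(\nu^\theta,\mu^\theta)^p\,\lambda(\dd\theta)\Big)^{1/p}.$$
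In \cite{W26}, $\lambda$ has full support so that this is a metric. The estimates below hold for every $\lambda$.

Consider a Markov process $X_t$ on $\B$ with invariant probability measure $\mu$, and set
$$\mu_t:=\frac1t\int_0^t\delta_{X_s}\,\dd s,\qquad \tilde\mu_n:=\frac1n\sum_{i=1}^n\delta_{X_i}.$$
For exponentially ergodic processes, Wang proved two main estimates. The first \cite[Theorem 3.2]{W26} gives the orders $t^{-1}$ and $n^{-1}$ for the mean of $\W_{p,\lambda}^{2p}$. The second \cite[Theorem 3.4]{W26} bounds the mean of $\W_{2,\lambda}^2$ in terms of a reference diffusion reversible for $\mu^\theta$, and yields the sharp orders $t^{-1}$ and $n^{-1}$ under an integrability condition. We prove both in full, as Theorems \ref{TP} and \ref{T2}.

Most of the work in \cite{W26} goes into the second estimate. Following \cite{AST,W23}, the empirical measure is replaced there by a smoothed measure $fm$, where $m=\mu^\theta$. The two Wasserstein distances produced by the triangle inequality are then estimated separately. One of them requires Ledoux's theorem \cite[Theorem 2]{L},
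\begin{equation}\label{LED}
\W_2(fm,m)\le2\|(-L)^{-1/2}(f-1)\|_{L^2(m)},
\end{equation}
where $L$ generates the reference diffusion. That theorem rests on Kantorovich duality and Hamilton--Jacobi equations. It is followed by a weighted Schwarz inequality and a covariance computation for heat kernels, once in continuous and once in discrete time.

We work instead with the increasing map $T$ that sends $m$ to the \emph{unsmoothed} projected empirical measure. If $\varphi'(x)=T(x)-x$, then the monotonicity of $T$ gives
\begin{equation}\label{KEY}
|T(x)-x|^2\le|T(x)-z|^2+2\big(\varphi(z)-\varphi(x)\big)\quad\text{for all }x,z.
\end{equation}
Take $x$ with law $m$, and let $z$ be the position at time $\vv$ of the reference diffusion started at $T(x)$. Averaging \eqref{KEY} gives a quadratic inequality $w^2\le D+2Rw$ for the transport cost $w^2$, and solving it gives both terms of Wang's bound at once. This replaces \eqref{LED} and the triangle inequality for $\W_2$. The Markov process enters only through a variance bound for a single function.

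The ingredients have the following sources. Inequality \eqref{KEY} is the subgradient inequality for the convex primitive of $T$, familiar from Brenier's theory. Jourdain \cite[Proposition 1.4]{J} used the monotonicity of $T$, with the same device of dividing by $w$, to prove a form of \eqref{LED} on the line. His argument corresponds to the choice $z=T(x)$. Eigenfunction expansions of smoothed empirical measures appear in \cite{AST,WZ}. The closest statement to our inequality \eqref{DET} is Borda's smoothing inequality on compact manifolds \cite[Theorem 5]{B}, which is derived from Peyre's version \cite{P} of \eqref{LED}. The reference diffusion and the variance computation are taken from \cite{W23,W26}. Our contribution is to evaluate \eqref{KEY} at a diffused point, which makes a separate comparison theorem unnecessary.

Section 2 contains two elementary inequalities on the line. Section 3 applies them to exponentially ergodic processes, and Section 4 treats slower ergodicity. The topological properties of $\W_{p,\lambda}$ and the application to SPDEs in \cite{W26} are not discussed here.

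\section{Transport inequalities for distributions on the line}

For a probability measure $m$ on $\R$, let $F_m(r):=m((-\infty,r))$. Its quantile function
$$q_m(u):=\inf\{r:\ m((-\infty,r])\ge u\},\qquad u\in(0,1),$$
is increasing (in the wide sense) and has law $m$ under Lebesgue measure. The first lemma is known, see \cite[Proposition 7.4]{BL}, and we include its proof.

\begin{lem}\label{L1}
For $p\ge1$ and probability measures $m,\eta$ on $\R$,
$$\W_p(\eta,m)^p\le p2^{p-1}\int_\R|r|^{p-1}|F_\eta(r)-F_m(r)|\,\dd r.$$
\end{lem}

\begin{proof}
Among intervals of a given length, the one centered at $0$ minimizes the integral of $|r|^{p-1}$. Hence
$$|x-y|^p\le p2^{p-1}\int_\R|r|^{p-1}\big|1_{\{x<r\}}-1_{\{y<r\}}\big|\,\dd r.$$
Put $x=q_m(u)$, $y=q_\eta(u)$ and integrate in $u$. The sets $\{q_m<r\}$ and $\{q_\eta<r\}$ are initial segments of $(0,1)$, so their symmetric difference has length $|F_\eta(r)-F_m(r)|$.
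\end{proof}

The next lemma is the main step. For a Markov kernel $Q$, write $\eta Q:=\int Q(y,\cdot)\,\eta(\dd y)$.

\begin{lem}\label{L2}
Let $m,\eta$ be probability measures with finite second moments on an open interval $I$, and let $m$ have a positive density. Then there is a locally Lipschitz function $\varphi$ on $I$ such that $w:=\|\varphi'\|_{L^2(m)}$ satisfies $\W_2(\eta,m)\le w<\infty$ and
\begin{equation}\label{Q}
w^2\le\iint|y-z|^2\,Q(y,\dd z)\,\eta(\dd y)+2\big[(\eta Q)(\varphi)-m(\varphi)\big]
\end{equation}
for every Markov kernel $Q$ on $I$ with $\varphi\in L^1(m+\eta Q)$.
\end{lem}

\begin{proof}
The map $T:=q_\eta\circ F_m:I\to I$ is increasing and sends $m$ to $\eta$. Let $\varphi$ be a primitive of $T(x)-x$. Then $w^2$ is the cost of the coupling $(x,T(x))$, so $\W_2(\eta,m)\le w$, and $w<\infty$ by the moment assumption. Since $T$ is increasing, for $x,z\in I$ in either order,
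\begin{align*}
2\big(\varphi(z)-\varphi(x)\big)&=2\int_x^z(T(u)-u)\,\dd u\\
&\ge2\int_x^z(T(x)-u)\,\dd u=|T(x)-x|^2-|T(x)-z|^2.
\end{align*}
This is \eqref{KEY}. Integrating it against $Q(T(x),\dd z)\,m(\dd x)$ gives \eqref{Q}.
\end{proof}

\section{Rates for exponentially ergodic Markov processes}

Let $X_t$ be a jointly measurable Markov process on $\B$ with semigroup $P_t$ and invariant probability measure $\mu$. We write $\E^\mu$ for the expectation when $X_0$ has law $\mu$. The assumption on the process is as follows.

\begin{enumerate}
\item[$(A_1)$] For some $c_0,\kappa_0>0$, all $t\ge0$ and all $f\in L^2(\mu)$,
$$\|P_tf-\mu(f)\|_{L^2(\mu)}\le c_0\e^{-\kappa_0t}\|f\|_{L^2(\mu)}.$$
\end{enumerate}

Set $K_0:=1+2c_0\sum_{i\ge1}\e^{-\kappa_0i}$. Comparing the sum with an integral gives $K_0\le1+2c_0/\kappa_0$. Throughout this section, $(\nu,v)$ denotes either of the pairs
\begin{equation}\label{NV}
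\Big(\mu_t,\ \frac{2c_0}{\kappa_0t}\Big),\quad t>0,\qquad\text{or}\qquad\Big(\tilde\mu_n,\ \frac{K_0}n\Big),\quad n\in\mathbb N.
\end{equation}

\begin{lem}\label{LV}
Under $(A_1)$, for measurable $h\ge0$ and for $g\in L^2(\mu)$ with $\mu(g)=0$,
\begin{equation}\label{V}
\E^\mu[\nu(h)]=\mu(h),\qquad \E^\mu\big[\nu(g)^2\big]\le v\,\mu(g^2).
\end{equation}
\end{lem}

\begin{proof}
The equality follows from stationarity. By the Markov property and $(A_1)$,
$$\E^\mu[g(X_s)g(X_u)]=\mu(gP_{|s-u|}g)\le c_0\e^{-\kappa_0|s-u|}\mu(g^2).$$
Average this over $s,u\in[0,t]$, or over $s,u\in\{1,\dots,n\}$, noting in the second case that each diagonal term equals $\mu(g^2)$.
\end{proof}

Nothing else about the process is used in this section.

\subsection{The rate in $\W_{p,\lambda}$}

Let $F^\theta:=F_{\mu^\theta}$. With the two choices in \eqref{NV}, the following is \cite[Theorem 3.2]{W26}.

\begin{thm}\label{TP}
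Under $(A_1)$, for every $p\in[1,\infty)$,
\begin{align*}
\E^\mu\big[\W_{p,\lambda}(\nu,\mu)^{2p}\big]&\le\int_\Sp\E^\mu\big[\W_p(\nu^\theta,\mu^\theta)^{2p}\big]\lambda(\dd\theta)\\
&\le p^24^{p-1}v\int_\Sp\Big(\int_\R|r|^{p-1}\sqrt{F^\theta(r)(1-F^\theta(r))}\,\dd r\Big)^2\lambda(\dd\theta).
\end{align*}
\end{thm}

\begin{proof}
The first inequality is Jensen's. Let $g_r:=1_{\{\theta<r\}}-F^\theta(r)$, so that $\nu(g_r)=F_{\nu^\theta}(r)-F^\theta(r)$. Lemma \ref{L1} and Minkowski's inequality give
\begin{equation}\label{MK}
\E^\mu\big[\W_p(\nu^\theta,\mu^\theta)^{2p}\big]^{1/2}\le p2^{p-1}\int_\R|r|^{p-1}\,\E^\mu\big[\nu(g_r)^2\big]^{1/2}\dd r.
\end{equation}
Now apply \eqref{V}, with $\mu(g_r)=0$ and $\mu(g_r^2)=F^\theta(r)(1-F^\theta(r))$.
\end{proof}

\subsection{The sharp rate in $\W_{2,\lambda}$}

As in \cite{W26}, suppose that each $\mu^\theta$ is carried by an open interval $I_\theta$ and has a positive $C^1$ density $\rho_\theta$ there. Let $P^\theta_t$ be the semigroup of the diffusion on $I_\theta$ with generator $L^\theta f=f''+(\rho_\theta'/\rho_\theta)f'$, reflected at accessible endpoints. In other words, $P_t^\theta$ is the symmetric Markov semigroup on $L^2(\mu^\theta)$ whose Dirichlet form is the closure of $\mu^\theta(|f'|^2)$, $f\in C_b^1(I_\theta)$. Let $p_t^\theta$ be its heat kernel with respect to $\mu^\theta$. The second assumption of \cite{W26} reads as follows.

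\begin{enumerate}
\item[$(A_2)$] There are positive finite measurable functions $\alpha(\theta)$, $k(\theta)$ and $\gamma(\theta,t)$, the last decreasing in $t$, such that for all $\theta\in\Sp$,
\begin{gather}
\alpha(\theta)\,\mu^\theta(f^2)\le\mu^\theta(|f'|^2),\qquad f\in C_b^1(I_\theta),\ \mu^\theta(f)=0,\label{PI}\\
\int_{I_\theta}P_t^\theta|\cdot-r|^2(r)\,\mu^\theta(\dd r)\le k(\theta)t,\qquad t\in(0,1],\label{DI}\\
\int_{I_\theta}p_t^\theta(r,r)\,\mu^\theta(\dd r)\le\gamma(\theta,t),\qquad t>0.\label{TR}
\end{gather}
\end{enumerate}

With the two choices in \eqref{NV} and $\Gamma(\frac12)=\sqrt\pi$, the following is \cite[Theorem 3.4]{W26}.

\begin{thm}\label{T2}
Assume $(A_1)$ and $(A_2)$, and put
$$H(\theta,\vv):=\int_0^\infty s^{-1/2}\e^{-s\alpha(\theta)/2}\sqrt{\gamma(\theta,2\vv+s)}\,\dd s.$$
Then
\begin{equation}\label{MAIN}
\E^\mu\big[\W_{2,\lambda}(\nu,\mu)^2\big]\le\int_\Sp\inf_{\vv\in(0,1]}\Big(\sqrt{k(\theta)\vv}+\frac{2\sqrt v\,H(\theta,\vv)}{\sqrt\pi}\Big)^2\lambda(\dd\theta).
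\end{equation}
In particular, if $C(\lambda):=\int_\Sp H(\theta,0)^2\lambda(\dd\theta)<\infty$, then
$$\E^\mu\big[\W_{2,\lambda}(\mu_t,\mu)^2\big]\le\frac{8c_0C(\lambda)}{\pi\kappa_0t},\qquad
\E^\mu\big[\W_{2,\lambda}(\tilde\mu_n,\mu)^2\big]\le\frac{4K_0C(\lambda)}{\pi n}.$$
\end{thm}

\begin{proof}
Fix $\theta\in\Sp$ and $\vv\in(0,1]$. Write $m:=\mu^\theta$, $\eta:=\nu^\theta$ and $I:=I_\theta$.

(a) \emph{Spectral notation.} We have $m(p^\theta_t(r,\cdot)^2)=p_{2t}^\theta(r,r)$, so $P_t^\theta$ is Hilbert--Schmidt by \eqref{TR}. Hence $-L^\theta$ has an orthonormal eigenbasis $e_0=1,e_1,e_2,\dots$ with eigenvalues $0,\alpha_1,\alpha_2,\dots$. By \eqref{PI} and \eqref{TR},
\begin{equation}\label{EIG}
\alpha_i\ge\alpha(\theta)\quad(i\ge1),\qquad\sum_{i\ge1}\e^{-\alpha_it}\le\gamma(\theta,t).
\end{equation}
Any locally Lipschitz $\varphi$ with $\varphi'\in L^2(m)$ lies in the domain of the Dirichlet form. Indeed, approximate $\varphi'$ in $L^2(m)$ by functions in $C_c(I)$. Suitable primitives of these belong to $C_b^1(I)$ and converge pointwise to $\varphi$, and after centering they are Cauchy in $L^2(m)$ by \eqref{PI}. Thus
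\begin{equation}\label{EN}
\varphi\in L^2(m),\qquad\sum_{i\ge1}\alpha_i\,m(\varphi e_i)^2=m(|\varphi'|^2).
\end{equation}
Taking $\varphi(r)=r$ shows that $m$ has a finite second moment.

(b) \emph{The quadratic inequality.} By the equality in \eqref{V}, almost surely $\eta$ is carried by $I$ and integrates both $r^2$ and $p_{2\vv}^\theta(r,r)$. The last property and Jensen's inequality show that the density $f:=\int p^\theta_\vv(y,\cdot)\,\eta(\dd y)$ of $\eta P_\vv^\theta$ is in $L^2(m)$. Its coefficients are $m(f)=1$ and $m(fe_i)=\eta(P^\theta_\vv e_i)$. Put
$$D:=\int_IP_\vv^\theta|\cdot-y|^2(y)\,\eta(\dd y),\qquad R^2:=\sum_{i\ge1}\frac{\eta(P_\vv^\theta e_i)^2}{\alpha_i}.$$
Lemma \ref{L2} with $Q=P_\vv^\theta$, Parseval's identity, Schwarz's inequality and \eqref{EN} give
$$w^2\le D+2\sum_{i\ge1}m(fe_i)\,m(\varphi e_i)\le D+2Rw.$$
Since $w<\infty$, it follows that
\begin{equation}\label{DET}
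\W_2(\eta,m)\le w\le R+\sqrt{R^2+D}\le\sqrt D+2R.
\end{equation}

(c) \emph{Expectations.} By \eqref{V} and \eqref{DI}, $\E^\mu[D]\le k(\theta)\vv$. For $i\ge1$, the function $(P_\vv^\theta e_i)\circ\theta$ has mean $0$ and second moment $\e^{-2\alpha_i\vv}$ under $\mu$. So \eqref{V} gives $\E^\mu[R^2]\le vS(\theta,\vv)$, where $S(\theta,\vv):=\sum_{i\ge1}\e^{-2\alpha_i\vv}/\alpha_i$. Therefore \eqref{DET} implies
\begin{equation}\label{SPEC}
\E^\mu\big[\W_2(\nu^\theta,\mu^\theta)^2\big]^{1/2}\le\sqrt{k(\theta)\vv}+2\sqrt{vS(\theta,\vv)}.
\end{equation}
To compare $S$ with $H$, use $\sqrt{\pi/\alpha_i}=\int_0^\infty s^{-1/2}\e^{-\alpha_is}\,\dd s$, Minkowski's inequality in $\ell^2$ and \eqref{EIG}:
$$\sqrt{\pi S(\theta,\vv)}\le\int_0^\infty s^{-1/2}\Big(\sum_{i\ge1}\e^{-\alpha_is}\,\e^{-\alpha_i(2\vv+s)}\Big)^{1/2}\dd s\le H(\theta,\vv).$$
Insert this in \eqref{SPEC}, square, take the infimum in $\vv$ and integrate in $\theta$ to get \eqref{MAIN}. The last assertion follows on letting $\vv\downarrow0$, since $H(\theta,\vv)\le H(\theta,0)$.
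\end{proof}

\paragraph{Remark 3.1.}
Condition \eqref{DI} may be dropped from $(A_2)$. Let $b_i:=\int re_i(r)\,m(\dd r)$. By \eqref{EN} with $\varphi(r)=r$, the left side of \eqref{DI} equals
$$2\sum_{i\ge1}(1-\e^{-\alpha_it})b_i^2\le2t\sum_{i\ge1}\alpha_ib_i^2=2t,\qquad t>0.$$
The restriction $\vv\le1$ was needed only for \eqref{DI}. Hence \eqref{SPEC} holds with $k(\theta)=2$ for every $\vv>0$.

\medskip
When the eigenvalues are known, it is better to use \eqref{SPEC} directly.

\begin{exa}
Assume $(A_1)$, and let each $\mu^\theta$ be Gaussian with variance $\sigma_\theta^2\le\sigma^2$. Directions with $\sigma_\theta=0$ contribute nothing. In the others, $L^\theta$ is an Ornstein--Uhlenbeck operator and $\alpha_i=i/\sigma_\theta^2$. For $\vv=\sigma_\theta^2v/2$,
$$S(\theta,\vv)=\sigma_\theta^2\log\frac1{1-\e^{-v}}\le\sigma_\theta^2\log(1+v^{-1}).$$
By \eqref{SPEC} and Remark 3.1,
$$\E^\mu\big[\W_{2,\lambda}(\nu,\mu)^2\big]\le\sigma^2v\Big(1+2\sqrt{\log(1+v^{-1})}\Big)^2.$$
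For $\mu_t$ this has order $t^{-1}\log t$. The Gaussian example in \cite[Subsection 3.2]{W26} gives $t^{-1}(\log t)^2$ under the same assumption.
\end{exa}

\section{An extension to slower ergodicity}

We now drop $(A_1)$ and set $\xi(t):=\|P_t-\mu\|_{L^\infty(\mu)\to L^2(\mu)}$. Let $(\nu,\bar v)$ denote either of the pairs
$$\Big(\mu_t,\ \frac2t\int_0^t\xi(s)\,\dd s\Big)\qquad\text{or}\qquad\Big(\tilde\mu_n,\ \frac1n+\frac2n\sum_{i=1}^n\xi(i)\Big).$$

\begin{thm}\label{TE}
For every $p\in[1,\infty)$,
\begin{align*}
\E^\mu\big[\W_{p,\lambda}(\nu,\mu)^{2p}\big]&\le\int_\Sp\E^\mu\big[\W_p(\nu^\theta,\mu^\theta)^{2p}\big]\lambda(\dd\theta)\\
&\le p^24^{p-1}\bar v\int_\Sp\Big(\int_\R|r|^{p-1}\big[F^\theta(r)(1-F^\theta(r))\big]^{1/4}\dd r\Big)^2\lambda(\dd\theta).
\end{align*}
\end{thm}

\begin{proof}
Since $|g_r|\le1$ and $\mu(g_r)=0$, we have $\mu(g_r^2)\le\|g_r\|_{L^2(\mu)}$ and $\mu(g_rP_sg_r)\le\xi(s)\|g_r\|_{L^2(\mu)}$. Averaging as in Lemma \ref{LV} gives $\E^\mu[\nu(g_r)^2]\le\bar v\|g_r\|_{L^2(\mu)}$. Substitute this into \eqref{MK}, whose proof did not use $(A_1)$.
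\end{proof}

\paragraph{Remark 4.1.}
For $\mu_t$, this is \cite[Theorem 4.1]{W26} with half the constant. For $\tilde\mu_n$, the factor $p^24^{p-1}$ appears in the proof in \cite{W26} but is missing from the statement. It cannot simply be omitted: for $\B=\R$, $\mu=\frac12(\delta_{-1}+\delta_1)$, $p=2$ and $n=1$, the left side equals $4$, while the right side without this factor is at most $3/2$.

\end{document}
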